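# One Weight Matrix for All Schatten Orders: The Price of Convergence in Consensus Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Chamie, Neglia and Avrachenkov choose consensus weights by minimizing the Schatten $p$-norm of the weight matrix. Their minimizer gives the least mean-square error after $p/2$ rounds, but it depends on $p$ and may diverge if it is run longer. We ask how many rounds a convergent protocol needs to reach the same error, up to a factor $1+\varepsilon$. For every fixed even $p$, the worst case over networks with $n$ nodes is $\Theta(n^{2/p})$. Thus one round of the $p=2$ weights can be worth $\Theta(n)$ rounds of the best convergent weights. On each network, the upper bound is achieved for all $p$ at once by a single nonnegative matrix. For $p\ge 2\log n$, this matrix is slower by a factor $O(\log^4 n)$, and no single matrix can guarantee $o(\log^2 n)$.

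**Keywords:** average consensus, Schatten norm minimization, finite horizon, negative weights, reweighted eigenvalues

## 1. Introduction

In an average consensus protocol, every node repeatedly replaces its estimate by a weighted combination of the estimates in its neighborhood. The weights are usually chosen to optimize the asymptotic rate of convergence [1]. El Chamie, Neglia and Avrachenkov [2] minimize instead the Schatten $p$-norm of the weight matrix, whose gradient can be computed locally. They prove that the minimizer $W_{(p)}$ approaches the best asymptotic rate as $p$ grows. They also notice that it can fail to converge for small $p$, and they give a procedure that replaces it by a convergent nonnegative matrix.

This report asks what any such replacement must cost. The matrix $W_{(2t)}$ is exactly optimal for a protocol that starts from uncorrelated measurements and stops after $t$ rounds. Its unstable modes may therefore be doing useful work. Moreover, a network that does not know when it will stop has to use one matrix for every $t$.

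We show that the cost is governed by
$$T(n,t)=t^2\,(n^{1/t}-1).$$
Every network has one nonnegative matrix that matches $t$ rounds of $W_{(2t)}$, for all $t$ simultaneously, within $O(T\min\{t^4,\log^3n\})$ rounds. On some networks, every convergent matrix needs $\Omega(\min\{T,n\})$ rounds, even if it has signed weights and is designed for the given $t$. The bounds have the same order for each fixed $t$. The same networks show that the approximation ratio $(n-1)^{1/p}$ of [2] is tight up to a constant.

Section 2 states the problem, and Section 3 reviews earlier work. Section 4 constructs the matrix and proves the upper bound. Section 5 presents the networks that give the lower bounds, and Section 6 concludes.

## 2. Problem Formulation

Let $G$ be a connected undirected graph on $n\ge2$ nodes. A real matrix $W$ is *feasible* if $W=W^T$, $W\mathbf 1=\mathbf 1$, and $w_{ij}=0$ whenever $i\neq j$ are not neighbors. The protocol is $\mathbf x(s+1)=W\mathbf x(s)$. It reaches the average from every initial state exactly when $\mu(W)<1$ [1], and we then call $W$ *convergent*. The table collects the notation.

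| Symbol | Description |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\Pi$ | the projection $I-\frac1n\mathbf 1\mathbf 1^T$ |
| $L$ | the weighted Laplacian $I-W$, possibly indefinite |
| $\mu(W)$ | $\lVert W\Pi\rVert$ |
| $\rho$ | $\lVert W\rVert=\max\{1,\mu(W)\}$ |
| $\nu_k(W)$ | $k$th smallest eigenvalue of $I-W$ on $\mathbf 1^\perp$ |
| $W_{(p)}$ | the feasible minimizer of $\mathrm{Tr}(W^p)$, for $p$ even |
| $\ell_k$ | $1+\log(n/k)$ |

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the accuracy parameters $\varepsilon,\eta,\beta$, when these are present.

### 2.1 The Order as a Horizon

Suppose the initial values are uncorrelated, with a common mean and unit variance. The mean-square error after $t$ rounds is
$$\Phi_t(W):=\mathbb E\|\mathbf x(t)-x_{ave}\mathbf 1\|^2=\|W^t\Pi\|_F^2=\mathrm{Tr}(W^{2t})-1.$$
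Its minimum over feasible matrices is $\Phi_t^*:=\Phi_t(W_{(2t)})$.

### 2.2 The Price of Convergence

For a graph $G$, consider the least $q$ such that some convergent $U$ has $\Phi_q(U)\le 2\Phi_t^*$. The *price of convergence* $q^*(n,t)$ is the maximum of this number over connected graphs on $n$ nodes. Our bounds hold with any constant larger than $1$ in place of $2$.

We want to find $q^*(n,t)$, and to know how much more is lost if $U$ must be nonnegative and independent of $t$. We will use that $T(n,t)\ge t\log n$ always, that $T\asymp t^2n^{1/t}$ for $t\le\log n$, and that $T\asymp t\log n$ for $t\ge\log n$.

## 3. Related Work

The asymptotic rate is optimized over signed weights in [1] and over nonnegative weights in [3]. The guarantee of [2] also concerns this rate:
$$\mu(W_{(p)})\le (n-1)^{1/p}\min_W\mu(W).\tag{1}$$
Xiao, Boyd and Kim [4] minimize a steady-state mean-square error, which is finite only for convergent matrices. Jakovetić, Xavier and Moura [5] design weights for a finite horizon by optimizing sums of eigenvalues, and observe numerically a trade-off between transient and asymptotic speed. We know of no earlier bound on $q^*(n,t)$ of the kind proved here.

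The closest techniques come from the study of fastest mixing chains. Roch [6] used a dual embedding, and Olesker-Taylor and Zanetti [7] related it to matchings. Jain, Pham and Vuong [8] and Kwok, Lau and Tung [9] reduced its dimension by random projection. The quantities $\alpha_k$ below are, up to normalization, the sums of reweighted eigenvalues of [9]. Counting nearby points through isotropy follows Lee, Oveis Gharan and Trevisan [10]. Serving many objectives through partial sums is the idea of approximate majorization [11], and separating variables by a Fourier series is a standard device for Schur multipliers.

The works [6–10] treat nonnegative weights. Our main step, Lemma 3, controls Laplacians that have both negative weights and negative eigenvalues.

## 4. A Weight Matrix for All Orders

### 4.1 Construction

Let $\mathcal P$ be the compact convex set of feasible matrices that are entrywise nonnegative and positive semidefinite. For $1\le k<n$, let $P_k$ attain
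$$\alpha_k=\max_{P\in\mathcal P}\ \frac1k\sum_{j\le k}\nu_j(P).$$
This is a semidefinite program. Indeed, Ky Fan's principle gives
$$\sum_{j\le k}\nu_j(P)=\min\{\mathrm{Tr}((I-P)X):\ 0\preceq X\preceq\Pi,\ \mathrm{Tr}X=k\}.\tag{2}$$
Define
$$P_\star=\sum_{k=1}^{n-1}\omega_kP_k,\qquad \omega_k=\frac{1}{Z\,k\min\{\ell_1,\ell_k^2\}},$$
where $Z$ makes the $\omega_k$ sum to one. Both $\sum_k1/(k\ell_1)$ and $\sum_k1/(k\ell_k^2)$ are bounded by absolute constants, so $Z\le C$.

The sum in (2) is concave and nonnegative on $\mathcal P$. Also, the mean of the $k$ smallest eigenvalues is nondecreasing in $k$. Hence
$$\nu_k(P_\star)\ge\sum_{j\le k}\omega_j\alpha_j.\tag{3}$$
The unweighted Laplacian of a connected graph has spectral gap at least $n^{-2}$. Putting weight $1/(2n)$ on each link therefore shows that $\alpha_k\ge\alpha_1\ge 1/(2n^3)$. In particular, $P_\star$ is convergent.

### 4.2 Comparison with Arbitrary Feasible Weights

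The four lemmas below show that if any feasible matrix has error below $k$, then $\alpha_k$ is large.

**Lemma 1.** *Let $W$ be feasible, let $0\preceq X\preceq\Pi$, and let $m=\mathrm{Tr}X>0$. Then*
$$\mathrm{Tr}(LX)\ge m\left(1-(\Phi_t(W)/m)^{1/(2t)}\right).$$

*Proof.* Take an orthonormal eigenbasis $f_i$ of $W$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_i$. The numbers $x_i=f_i^TXf_i$ lie in $[0,1]$ and sum to $m$. Hölder's inequality gives $\sum_i x_i\lambda_i\le m^{1-1/(2t)}\Phi_t(W)^{1/(2t)}$. ∎

We say that $r\in[0,\infty)^n$ *covers* $g\in\mathbb R^n$ if $|g_i-g_j|\le\max\{r_i,r_j\}$ on every link. When $\alpha_k$ is small, there are many test vectors with small covers.

**Lemma 2.** *Let $0<\eta<1/2$ and $1\le k<n$. There are random vectors $g$ and $r$ such that $r$ covers $g$, every $r_i$ is at most $2/\eta$, and*
$$\mathbb E\,gg^T\preceq I,\qquad (1-\eta)^2k\le\mathbb E\|\Pi g\|^2\le\mathbb E\|g\|^2\le k,\qquad \mathbb E\|r\|^2\le C\ell_k\,k\alpha_k .$$

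*Proof.* By (2) and the minimax theorem, there is an $X$ with $0\preceq X\preceq\Pi$ and $\mathrm{Tr}X=k$ such that $\mathrm{Tr}((I-P)X)\le k\alpha_k$ for all $P\in\mathcal P$. Let $u_i$ be the columns of $X^{1/2}$. Then $\|u_i\|\le1$ and $\sum_iu_iu_i^T\preceq I$.

Give link $(i,j)$ the length $\|u_i-u_j\|$, and choose a matching greedily in order of decreasing length. Let $b_i$ be the length of the matching link at $i$, or $0$ if there is none. Every link $(i,j)$ has length at most $\max\{b_i,b_j\}$. The matrix that averages the matched pairs belongs to $\mathcal P$, so
$$\|b\|^2\le4k\alpha_k.\tag{4}$$

Let $\xi$ be a standard Gaussian vector, and put
$$y_i=\langle u_i,\xi\rangle,\qquad \delta=\frac{\eta^2}{2}\sqrt{k/n},\qquad a_i=\frac{(\|u_i\|-\delta)_+}{\eta}.$$
Let $g_i$ be the point of $[-a_i,a_i]$ nearest to $y_i$. Then $\mathbb E\|g\|^2\le\mathbb E\|y\|^2=k$, and
$$|y_i-g_i|\le(|y_i|-\|u_i\|/\eta)_++\delta/\eta.$$
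Since $(x-1/\eta)_+\le\eta x^2/4$ and a standard Gaussian has fourth moment $3$, this gives $\mathbb E\|y-g\|^2\le\eta^2k$. As $\Pi y=y$, we obtain $\mathbb E\|\Pi g\|^2\ge(1-\eta)^2k$.

The vector $g$ is odd in $\xi$, so it has mean zero. The Gaussian Poincaré inequality $\mathrm{Var}F\le\mathbb E\|\nabla F\|^2$ gives, for every $x\in\mathbb R^n$,
$$\mathbb E\langle x,g\rangle^2\le\mathbb E\Big\|\sum_{i:\,|y_i|<a_i}x_iu_i\Big\|^2\le\|x\|^2 .$$

Now let $B_i=\{j:\|u_j-u_i\|\le b_i\}$ and $r_i=\max_{j\in B_i}|g_i-g_j|$. Then $r$ covers $g$, and $r_i\le2/\eta$. By (4), it remains to prove $\mathbb Er_i^2\le C\ell_kb_i^2$. There are three cases.

- If $b_i\ge\|u_i\|/2$, then $\|u_j\|\le3b_i$ on $B_i$. So $r_i\le6b_i/\eta$.
- If $b_i<\|u_i\|/2$ and $\|u_i\|\le\delta/2$, then $g$ vanishes on $B_i$. So $r_i=0$.
- Otherwise, each $u_j$ with $j\in B_i$ has component at least $\delta/4$ in the direction of $u_i$. Since $\sum_j u_ju_j^T\preceq I$, we get $|B_i|\le16/\delta^2\le Cn/k$. On $B_i$ we have $|g_i-g_j|\le|y_i-y_j|+b_i/\eta$, and $y_i-y_j$ is a centered Gaussian of variance at most $b_i^2$. The usual bound on a maximum of Gaussians gives $\mathbb Er_i^2\le Cb_i^2\log(2|B_i|)\le C\ell_kb_i^2$. ∎

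The next lemma bounds the energy of a covered vector, whatever the signs of the weights.

**Lemma 3.** *Let $W$ be feasible, with $-\theta I\preceq L\preceq\Lambda I$ and $0\le\theta\le\Lambda$. If $r\in[0,1]^n$ covers $g$, then for every integer $J\ge1$,*
$$g^TLg\le C\Lambda J\|r\|^2+C\|r\|\sqrt{J\Lambda\theta\|g\|^2+4^{-J}\Lambda^2n}.$$

*Proof.* By continuity we may assume that all $r_i>0$. After rounding up, we may assume that each $r_i$ is one of the scales $s\in\{1,\frac12,\frac14,\dots\}$. Let $n_s$ count the nodes with $r_i=s$, and let $n_{\ge s}$ count those with $r_i\ge s$.

Let $\mathcal K$ be the compact set of vectors that are covered by $r$ and have norm at most $\|g\|$. Choose $h\in\mathcal K$ maximizing $h^TLh$, and call the maximum $M\ge0$. We will bound $M$ in terms of $\sqrt M$.

Set $\chi^s_j=1,\frac12,0$ according as $r_j<s$, $r_j=s$, $r_j>s$. Since $L\mathbf 1=0$,
$$M=-\frac12\sum_{i,j}L_{ij}(h_i-h_j)^2=-\sum_s\ \sum_{i:\,r_i=s}\ \sum_jL_{ij}\chi^s_j(h_i-h_j)^2 .$$
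Every nonzero term at scale $s$ has $|h_i-h_j|\le s$.

Fix a smooth $2\pi$-periodic function $\sum_{m\in\mathbb Z}c_me^{\mathrm imx}$ that equals $x^2$ on $[-1,1]$. Then $\sum_m(1+|m|)|c_m|<\infty$. For given $s$ and $m$, put $z_j=e^{\mathrm imh_j/s}$. Let $v$ agree with $z$ where $r_i=s$ and vanish elsewhere. With $\circ$ denoting the entrywise product,
$$M=-\sum_ss^2\sum_mc_m\,v^*L(\chi^s\circ z).\tag{5}$$

Put $\hat L=L+\theta I$, so that $0\preceq\hat L\preceq2\Lambda I$. Using $L\mathbf 1=0$ again,
$$L(\chi^s\circ z)=\hat L(z-\mathbf 1)-\theta(z-\mathbf 1)-L\big((\mathbf 1-\chi^s)\circ z\big).$$
The Cauchy–Schwarz inequality for $\hat L$ therefore gives
$$|v^*L(\chi^s\circ z)|\le\sqrt{2\Lambda n_s}\,\sqrt{(z-\mathbf 1)^*\hat L(z-\mathbf 1)}+3\Lambda n_{\ge s}.\tag{6}$$

For $m\ne0$, the real and imaginary parts of $s(z-\mathbf 1)/m$ are obtained by applying to the entries of $h$ a $1$-Lipschitz function that vanishes at $0$. Both therefore belong to $\mathcal K$. Together with $|z_j-1|\le2$, this gives, for every $m$,
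$$s^2(z-\mathbf 1)^*\hat L(z-\mathbf 1)\le\min\{2m^2(M+\theta\|g\|^2),\ 8\Lambda ns^2\}.\tag{7}$$

Insert (6) into (5). Use the first bound in (7) at the $J$ largest scales and the second bound at the others. We have $\sum_ss^2n_s=\|r\|^2$ and $\sum_ss^2n_{\ge s}\le\frac43\|r\|^2$. Cauchy–Schwarz over $s$ then yields
$$M\le C\Lambda\|r\|^2+C\sqrt\Lambda\,\|r\|\sqrt{J(M+\theta\|g\|^2)+4^{-J}\Lambda n}.$$
The term $C\sqrt{\Lambda JM}\,\|r\|$ is at most $M/2+C'\Lambda J\|r\|^2$, so it can be absorbed on the left. Since $g^TLg\le M$, the lemma follows. ∎

**Lemma 4.** *Let $0<\eta<1/2$, $0<\gamma<1$ and $1\le k<n$. Suppose a feasible $W$ with $\|W\|=\rho$ satisfies $\Phi_t(W)\le(1-\eta)^2(1-\gamma)^{2t}k$. Then*
$$\alpha_k\ge\frac{c\,\gamma^2}{(\gamma+\rho^2-1)\ \ell_k\min\{\ell_1,\ \ell_k+\log(1/\gamma)\}}.$$

*Proof.* If $\gamma\le n^{-3}$, the bound follows from $\alpha_k\ge1/(2n^3)$. Otherwise, let $J$ be the least positive integer with $4^{-J}n\le\gamma k$. Then $J\le C\min\{\ell_1,\ell_k+\log(1/\gamma)\}$.

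Put $\Lambda=\rho+1$, $\theta=\rho-1$ and $D=\gamma+\rho^2-1$. From $\Lambda=\theta+2$ we get
$$\Lambda\theta\le D,\qquad \Lambda\gamma\le2D,\qquad \Lambda^2\gamma\le5D.$$

Take $g,r$ from Lemma 2. Lemma 1, applied to $X=\Pi\,\mathbb E[gg^T]\,\Pi$, gives $\mathbb E\,g^TLg\ge(1-\eta)^2k\gamma$. For an upper bound, apply Lemma 3 to $\eta g/2$ and $\eta r/2$, take expectations, and use Cauchy–Schwarz. After division by $k$, the two bounds give
$$\gamma\le C\,\frac{DJ\ell_k\alpha_k}{\gamma}+C\sqrt{DJ\ell_k\alpha_k}.$$
This forces $DJ\ell_k\alpha_k\ge c\gamma^2$. ∎

### 4.3 The Guarantee

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is a constant $C$ such that the following hold for every connected graph and every $t\ge1$.*

*(a) If $q\ge C\,T(n,t)\min\{t^4,\log^3n\}$, then $\Phi_q(P_\star)\le(1+\varepsilon)\Phi_t^*$.*

*(b) If $W$ is feasible and $q\ge C\,(t+t^2(\|W\|^2-1))\log^4n$, then $\Phi_q(P_\star)\le(1+\varepsilon)\Phi_t(W)$.*

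*(c) If $W$ is feasible and nonnegative, $t\ge\log n$ and $q\ge Ct\log n$, then $\Phi_q(P_\star)\le(1+\varepsilon)\max\{\Phi_t(W),1\}$.*

*Proof.* On a complete graph, every $P_k$ equals $\frac1n\mathbf 1\mathbf 1^T$, so $P_\star$ has error zero. On any other graph, $W\Pi$ has an entry $-1/n$. Hence $\Phi_t(W)\ge n^{-2t}$ for every feasible $W$.

In (a), take $W=W_{(2t)}$. Let $\Phi=\Phi_t(W)$ in (a) and (b), and let $\Phi=\max\{\Phi_t(W),1\}$ in (c). In each part, write the condition on $q$ as $q\ge CQ$. We will prove that
$$\nu_k(P_\star)\ge\frac{c\log(k/\Phi)}{Q}\qquad\text{whenever }(1+\varepsilon/2)\Phi<k<n.\tag{8}$$

This is enough. Given $A>2$, a large enough $C$ makes $(1-\nu_k(P_\star))^{2q}\le(\Phi/k)^A$ for these $k$. Each remaining $k$ contributes at most $1$ to the error. Since $\sum_{k>\Phi}(\Phi/k)^2\le2\Phi$,
$$\Phi_q(P_\star)\le(1+\varepsilon/2)\Phi+2(1+\varepsilon/2)^{2-A}\Phi.$$
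This is at most $(1+\varepsilon)\Phi$ when $A$ is large in terms of $\varepsilon$.

To prove (8), fix such a $k$. Define $a,\gamma,\eta$ by
$$a=\log(k/\Phi),\qquad \gamma=1-e^{-a/(4t)},\qquad (1-\eta)^{-6}=1+\varepsilon/2 .$$
Then $a\ge c$ and $\gamma\asymp\min\{1,a/t\}$. Every integer $j\in[(1-\eta)k,k]$ satisfies
$$\Phi\le(1-\eta)^2(1-\gamma)^{2t}j\qquad\text{and}\qquad \ell_j\asymp\ell_k.$$
There are at least $\eta k$ such integers. Their total weight in (3) is therefore at least $c/\min\{\ell_1,\ell_k^2\}$.

*Part (c).* Here $(I+W)/2\in\mathcal P$, so (2) and Lemma 1 give $\alpha_j\ge\gamma/2$ for these $j$. As $a\le\log n\le t$, we get $\nu_k(P_\star)\ge ca/(t\log n)$, which is (8).

For the other two parts, Lemma 4 and (3) give
$$\frac{a}{\nu_k(P_\star)}\le C\,F\,H,\tag{9}$$
where
$$F=\frac{a(\gamma+\rho^2-1)}{\gamma^2},\qquad H=\ell_k\min\{\ell_1,\ell_k+\log2t\}\min\{\ell_1,\ell_k^2\}\le C\log^3n.$$
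Note that $\rho^2\le\max\{1,\Phi^{1/t}\}\le k^{1/t}$. We bound $F$ in three cases.

- If $a\le t$, then $F\le C(t+t^2(\rho^2-1))$.
- If $a>t$ and $\Phi<1$, then $\rho=1$ and $F\le Ca\le Ct\log n$.
- If $a>t$ and $\Phi\ge1$, then $F\le Ca\rho^2$. Here $a\le\log n$, and also $a\rho^2\le ae^{-a/t}k^{1/t}\le tk^{1/t}$.

*Part (b).* In every case, $F\le C(t+t^2(\rho^2-1))\log n$. With (9), this gives (8).

*Part (a).* In every case we also have
$$F\le C\big(t\log n+t^2(k^{1/t}-1)\big)\le CT.$$
Thus $FH\le CT\log^3n$, which proves (8) for $t>\log n$. For $t\le\log n$, use $x^me^{-x/t}\le Ct^m$ for $x\ge0$ and $0\le m\le4$. Applying this with $x=\log n$ and with $x=\log(n/k)$ gives the second bound
$$FH\le Ct\log^4n+Ct^2k^{1/t}\ell_k^3(\ell_k+\log2t)\le Ct^6n^{1/t}\le Ct^4T.$$
This completes the proof of (8). ∎

**Remark:** By part (b), any advantage over $P_\star$ beyond a polylogarithmic factor requires $\|W\|>1$. The next section shows that such an advantage does occur.

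## 5. Performance on Worst-Case Networks

Both constructions rely on the following facts.

**Lemma 5.** *Let $W$ be feasible.*

*(a) For orthonormal vectors $f_1,\dots,f_k$, we have $\mathrm{Tr}(W^{2q})\ge k-2q\sum_if_i^TLf_i$.*

*(b) Suppose $\|W\|\le1$, and the nodes outside a set $A$ are partitioned into sets $S$ with no links between different sets. Then the numbers $\mathbf 1_S^TL\mathbf 1_S$ are nonnegative and have sum at most $2|A|$.*

*Proof.* Part (a) follows from $W^{2q}\succeq0$ and $W^{2q}\succeq I-2qL$. In (b) we have $0\preceq L\preceq2I$, and the sum equals $(\mathbf 1-\mathbf 1_A)^TL(\mathbf 1-\mathbf 1_A)=\mathbf 1_A^TL\mathbf 1_A$. ∎

### 5.1 The Cost of Convergence

The first lower bound allows the competing protocol to know $t$ and to change its weights in every round.

**Proposition 2.** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $t\ge1$, some connected graph on $n$ nodes has both of the following properties.*

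*(a) $\Phi_t^*\le\beta n$.*

*(b) If $U_1,\dots,U_q$ are feasible with $\|U_s\|\le1$, and $q\le c\min\{T(n,t),n\}$, then $\|U_q\cdots U_1\Pi\|_F^2\ge n/4$.*

*Proof.* Put $c_0=\beta/(2\log^2(1/\beta))$. Let $a$ be the least integer that is at least $n/(c_0T)$ and has the parity of $n$. Then
$$c\min\{T,n\}\le n/a\le c_0T.\tag{10}$$
Since $T\ge\log n$, we have $a\le n/4$ for large $n$. Let $b=(n-a)/2\ge3n/8$.

Partition the nodes into $a$ *hubs* $A$, $b$ *terminals* $B$, and a *reservoir* $R$ of $b$ nodes. Make $A\cup R$ a clique, and join every terminal to every hub. There are no other links.

(a) For $0<\gamma\le1$, put $\gamma'=\gamma-2a/(a+b)$. Give terminal–hub links the weight $\gamma/a$, and reservoir–hub links the weight $-\gamma'/a$. Set $W_{BB}=(1-\gamma)I$. Let $W_{AA}$ and $W_{RR}$ be the constant blocks that make the rows sum to one.

Vectors of sum zero supported on $B$ have eigenvalue $1-\gamma$. Those supported on $A$, or on $R$, have eigenvalue $0$. With $\kappa=b/a$, the matrix $L$ acts on vectors that are constant on each of $B,A,R$ as
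$$\begin{pmatrix}\gamma&-\gamma&0\\-\kappa\gamma&\kappa(\gamma-\gamma')&\kappa\gamma'\\0&\gamma'&-\gamma'\end{pmatrix}.$$
This matrix is singular and has trace $2$. Its principal $2\times2$ minors sum to $-\gamma\gamma'n/a$. So the remaining eigenvalues of $W$ are $1$ and $\pm\lambda$, where $\lambda^2=1+\gamma\gamma'n/a$. Hence
$$\Phi_t^*\le b(1-\gamma)^{2t}+2\left(1+\gamma^2n/a\right)^t.\tag{11}$$

Choose $\gamma=1-\beta^{1/(2t)}\le\log(1/\beta)/(2t)$. The first term of (11) is then at most $\beta n/2$. Once $\beta n/4\ge\sqrt n$, we also have
$$(\beta n/4)^{1/t}-1\ \ge\ \frac\beta4\,n^{1/t}\big(1-n^{-1/(2t)}\big)\ \ge\ \frac\beta8\,(n^{1/t}-1)\ \ge\ \gamma^2n/a,$$
where the last step uses (10). So the second term is at most $\beta n/2$ as well.

(b) Let $L_s=I-U_s$, and let $E_B$ be the coordinate projection onto $B$. The nonzero blocks of $L_sE_B$ are $(L_s)_{BB}$ and $(L_s)_{AB}$. The first is diagonal and nonnegative, with trace at most $2a$ by Lemma 5(b). The second has rank at most $a$ and norm at most $2$. Thus $L_sE_B$ has trace norm at most $4a$.

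For $U=U_q\cdots U_1$, we have $I-U=\sum_sU_q\cdots U_{s+1}L_s$. It follows that $\sum_{j\in B}(1-U_{jj})\le4aq$. Therefore
$$\|U\Pi\|_F^2=\|U\|_F^2-1\ge\sum_{j\in B}(2U_{jj}-1)-1\ge b-8aq-1 .$$
This is at least $n/4$ when $q\le n/(80a)$ and $n\ge40$. Now apply (10). ∎

Proposition 2 with $\beta=1/10$ and Proposition 1(a) answer the question of Section 2.2. For all large $n$ and all $t\ge1$,
$$c\min\{T(n,t),n\}\ \le\ q^*(n,t)\ \le\ C\,T(n,t)\min\{t^4,\log^3n\}.$$
In particular, **$q^*(n,t)=\Theta(n^{1/t})$ for every fixed $t$.**

**Remark:** The gap between the two errors can also be polynomial. Take $\gamma=1$ and $a\approx\sqrt n$ in (11). One round of $W_{(2)}$ then leaves error $O(\sqrt n)$, whereas every convergent matrix still has error at least $n/4$ after $c\sqrt n$ rounds. The negative weights let the hubs serve all terminals at once, and only two modes become unstable. This is a gain in mean square: an input aligned with those two modes is amplified.

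The same networks show that (1) cannot be improved in order.

**Proposition 3.** *There is an absolute constant $c>0$ such that, for every even $p$ and all $n\ge n_0(p)$, some connected graph on $n$ nodes has $\mu(W_{(p)})\ge cn^{1/p}$, while $\min_W\mu(W)<1$.*

*Proof.* Take the graph above with $\beta=1/10$ and $t=p/2$, and let $W=W_{(p)}$. Lemma 5(a), applied to the coordinate vectors of the terminals, gives
$$\sum_{j\in B}L_{jj}\ge\frac{b-\beta n-1}{2t}\ge\frac n{8t}.$$
The left side equals $\mathbf 1_B^TW\mathbf 1_A\le\|W\|\sqrt{an}$. For large $n$ we have $T\le n$, so (10) gives $\|W\|\ge c\sqrt{n^{1/t}-1}$. For large $n$ this exceeds $1$, and then $\mu(W)=\|W\|$. ∎

### 5.2 The Cost of Not Knowing the Horizon

A single matrix that competes at all horizons must be convergent, because $\Phi_t^*\to0$. For long horizons, using a single matrix costs a further logarithm beyond $T\asymp t\log n$.

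**Proposition 4.** *For every $\beta\in(0,1)$ there are $c>0$ and arbitrarily large connected graphs on which every convergent matrix $U$ has the following properties.*

*(a) For some $t\ge\log n$, we have $\Phi_t^*\le\beta\,\Phi_q(U)$ for all $q\le ct\log^2n$.*

*(b) For some $t\ge\log n$ and some nonnegative feasible $W$, we have $\max\{\Phi_t(W),1\}\le\beta\,\Phi_q(U)$ for all $q\le ct\log n$.*

*Proof.* Fix an integer $K\ge6/\beta$, and let $m$ be large. For $j=1,\dots,m$, take $k_j=K^{2m-j}$ disjoint cliques of *type* $j$, each with $(8K)^j$ nodes. Type $j$ has $n_j=8^jK^{2m}$ nodes in total. Add a reservoir clique with $n_m$ nodes, and one hub joined to all other nodes. Then $\log n\asymp m$.

By Lemma 5(b), there is a type $j$ whose cliques $S$ satisfy $\sum_S\mathbf 1_S^T(I-U)\mathbf 1_S\le2/m$. Applying Lemma 5(a) to their normalized indicator vectors gives
$$\Phi_q(U)\ge k_j\Big(1-\frac{4q}{mn_j}\Big)-1\ge\frac{k_j}2\qquad\text{for }q\le\frac{mn_j}{16}.\tag{12}$$

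We now design a matrix $W$ for this type. Let $t\ge(n_j\log K)/m$, which exceeds $\log n$, and put $\gamma=(\log K)/t$. The weight $w$ of a hub link is

- $2^d\gamma$ for nodes of type $j-d$, where $0\le d<j$;
- $0$ for nodes of type larger than $j$;
- a number $w_R\le1$, chosen below, for nodes of the reservoir.

All these weights are at most $1$. Inside a clique $S$, set every entry to $(1-w)/|S|$. The hub links outside the reservoir have total weight
$$\sigma\le\sum_{d\ge0}8^{-d}n_j2^d\gamma\le2n_j\gamma.$$

Deleting the hub leaves a positive semidefinite matrix $W'$. It has one eigenvalue $1-w$ for each clique, and its other eigenvalues are zero. Cauchy interlacing gives $\mathrm{Tr}(W^{2t})\le\mathrm{Tr}(W'^{2t})+2\|W\|^{2t}$. Bounding the reservoir eigenvalue by $\|W\|$, we obtain
$$\mathrm{Tr}(W^{2t})\le k_j\sum_{d\ge0}K^{d-2^{d+1}}+\sum_{i>j}k_i+3\|W\|^{2t}\le\frac{2k_j}K+3\|W\|^{2t}.$$
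Since $k_j\ge K^m$, it suffices to arrange that $3\|W\|^{2t}\le K^{m-1}$. Then $\mathrm{Tr}(W^{2t})\le3k_j/K\le\beta k_j/2$, which we compare with (12).

(b) Take $t=\lceil2n_j\log K\rceil$ and $w_R=0$. Then $\sigma\le1$, so $W$ is nonnegative and $\|W\|=1$. Here $mn_j\asymp t\log n$, as required.

(a) Take $t=\lceil24n_j(\log K)/m\rceil$, so that $1\le n_j\gamma\le m/24$. Let $w_R=(1-\sigma)/n_m$. The self-weight of the hub is then zero, and $|w_R|\le2n_j\gamma/n_m\le2\gamma$. The row $h$ of the hub satisfies
$$\|h\|^2\le\sum_{d\ge0}8^{-d}n_j4^d\gamma^2+n_mw_R^2\le6n_j\gamma^2.$$
Therefore
$$\|W\|\le\left\|\begin{pmatrix}0&\|h\|\\\|h\|&1+2\gamma\end{pmatrix}\right\|\le1+2\gamma+6n_j\gamma^2.$$
This gives $\|W\|^{2t}\le K^{4+12n_j\gamma}\le K^{4+m/2}$, which is small enough for large $m$. Here $mn_j\asymp t\log^2n$, as required. ∎

**Remark:** Propositions 1(c) and 4(b) match. Against nonnegative weights, in the setting of those two statements, not knowing the horizon costs exactly a factor $\Theta(\log n)$.

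## 6. Conclusion

For every fixed even $p$, replacing the Schatten minimizer by a convergent matrix can turn $p/2$ rounds into $\Theta(n^{2/p})$ rounds, and it never requires more. No repair procedure avoids this cost. One nonnegative matrix per network achieves the bound for all orders together.

Two questions remain open. For growing $t$ our bounds do not match: over horizons $t\ge\log n$, the worst-case slowdown of the best single matrix lies between $\log^2n$ and $\log^4n$. Also, $P_\star$ is defined through centralized semidefinite programs, and we have not given a distributed method to compute it.
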